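# Freezing transition and Fisher zeros of the β ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the freezing transition of the Gaussian $\beta$ ensemble in its nonergodic extended regime, $\beta=N^{-\gamma}$ with fixed $0<\gamma<1$. With the spectrum scaled to half-width one, the transition occurs at $T_c\sim(12\gamma\ln N)^{-1/3}N^{-2(1-\gamma)/3}$, where the heat capacity jumps by $3\gamma\ln N$ to leading order. For temperatures proportional to $T_c$, we obtain the system-size exponent of the complex-temperature partition function along every sequence of times that avoids one phase boundary. There are four phases. One is governed by the first zero of the Airy function and has no counterpart in the random energy model. We derive the limiting distribution of the Fisher zeros and show that the decay time of the typical spectral form factor (SFF) changes by a factor of order $(\ln N)^{2/3}$ at $3T_c/2$. At fixed $T/T_c>1$, the ground-state Gibbs weight and the saturation value of the SFF have different exponents. At fixed $T/T_c<1$, the averaged SFF converges uniformly in time to an explicit decreasing function.

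## I. Introduction

A disordered system freezes when its Gibbs weight condenses on a few low-lying states. The standard example is Derrida's random energy model (REM), whose levels are independent Gaussian variables [1]. The Gaussian $\beta$ ensemble [2] poses the same problem for levels that repel each other. With $\beta=N^{-\gamma}$ and $0<\gamma<1$, the repulsion between two levels is weak, but its collective effect still determines the density of states (DOS).

Roy, Das, Khaymovich and Ghosh recently studied the thermodynamics of this model by numerical and scaling arguments [3]. They place the freezing temperature at $N^{-2(1-\gamma)/3}$ times a factor $\mathcal O((\ln N)^{-\gamma})$. They find that the ground-state Gibbs weight and the saturation value of the spectral form factor (SFF) share one system-size exponent. Their formula for it jumps from $\gamma$ to $0$ at the transition, so the transition itself is not resolved.

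Continuing the partition function to complex temperature gives both the SFF and the Fisher zeros. For the REM, Derrida found three phases in the complex plane [4], and Kabluchko and Klimovsky proved this picture [5]. Bunin, Foini and Kurchan related Fisher zeros to the fluctuations of the SFF in chaotic systems [6]. Independent levels with non-Gaussian tails were treated at real temperature by Ben Arous, Bogachev and Molchanov [7].

For the $\beta$ ensemble, Poisson statistics of the extreme levels were proved for bounded $N\beta$ [8,9], and when $N\to\infty$ is taken before $\beta\to0$ [10,11]. Allez and Dumaz also discussed the joint limit and the limiting edge DOS heuristically [10]. Dworaczek Guera, Lambert and Peilen proved local laws and mesoscopic central limit theorems in the bulk for the present regime [12]. At complex temperature these results are not enough. About $N^\gamma$ correlated levels near the edge contribute with oscillating phases, and their cancellation must be controlled at every frequency.

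Here we prove such a cancellation bound and use it to solve the model for $T$ proportional to $T_c$. The results show how far the picture of Ref. [3] can be sharpened. Its power of $N$ in $T_c$ is correct, but the logarithmic factor is $(\ln N)^{-1/3}$, so the stated bound fails for $\gamma>1/3$. The equality of the two exponents and the constancy of the frozen SFF do not extend to the critical window. In the complex plane a fourth phase appears, which produces a dynamical transition at $3T_c/2$.

Section II defines the model and states two estimates on its low-energy spectrum. Section III gives the complex-temperature phase diagram. Section IV treats the freezing transition and the Fisher zeros, and Sec. V the SFF. Section VI concludes, and the Appendices prove the two estimates.

## II. Model and low-energy spectrum

The levels $E_1,\dots,E_N$ have joint density proportional to
$$
\exp\Big(-\tfrac12\sum_jE_j^2\Big)\prod_{i<j}|E_i-E_j|^\beta,\qquad \beta=N^{-\gamma}.
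$$
**Throughout, $0<\gamma<1$ is fixed and $N\to\infty$.** Angular brackets denote the disorder average, and $C$ denotes constants independent of $N$. As in Ref. [3], temperature and time refer to the rescaled energies $E_j/\epsilon_\gamma$, where $\epsilon_\gamma=\sqrt{4+2N\beta}$.

Set
$$
c=N\beta/2,\qquad x_0=2\sqrt{c-\tfrac12},\qquad \ell=(c-\tfrac12)^{-1/6},
$$
and introduce edge coordinates by $E_j=-x_0-\ell y_j$. The ground state has the largest $y_j$. The relevant scales are
$$
L=\gamma\ln N,\qquad b_c=(6L)^{1/3},\qquad Y=b_c^2/4,\qquad t_0=\epsilon_\gamma/\ell,
$$
$$
\boxed{T_c=\frac1{t_0b_c}\sim(12\gamma\ln N)^{-1/3}\,N^{-2(1-\gamma)/3}.}\tag{1}
$$
Here $\sim$ means that the ratio tends to one.

Measuring energies from the edge, we write the partition function at complex inverse temperature $1/T+it$ as
$$
Z(\zeta)=\sum_je^{b_c\zeta y_j},\qquad \zeta=\theta+i\tau,\qquad\theta=T_c/T,\qquad\tau=T_ct .
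$$
The choice of energy origin does not affect the zeros, the Gibbs weights or the SFF $\mathcal K(t;T)=|Z(\zeta)|^2/Z(\theta)^2$. We also use a slower time variable,
$$
\lambda=\frac{\kappa|t|}{t_0L}=\frac{\kappa b_c|\tau|}{L},\qquad\kappa=\frac{\sqrt3}{2}a_1\approx2.025,
$$
where $-a_1>-a_2>\cdots$ are the zeros of $\mathrm{Ai}$.

The reference DOS is the Askey–Wimp–Kerov density [13,14],
$$
\rho_c(x)=\frac{\Gamma(c)\,e^{-x^2/2}}{c\sqrt{2\pi}}\left|\int_0^\infty s^{c-1}e^{-s^2/2+ixs}ds\right|^{-2}.
$$
Put
$$
\mu(y)=N\ell\rho_c(x_0+\ell y),\qquad \widehat Z(\zeta)=\int_{-L}^Le^{b_c\zeta y}\mu(y)\,dy .
$$
We write $\xi=\sum_j\delta_{y_j}$, $\xi(f)=\sum_jf(y_j)$ and $\mu(f)=\int f\mu$.

**Proposition 1 (reference DOS).**

(a) Uniformly for $|y|\le L$,
$$
\beta\mu(y)\sim\varrho_{\rm Ai}(y):=\frac{2}{\pi^2[\mathrm{Ai}(y)^2+\mathrm{Bi}(y)^2]}.
$$

(b) If $\zeta_N\to\zeta\neq0$ and $|\arg\zeta|<\pi/6$, then $L^{-1}\ln|\widehat Z(\zeta_N)|\to1+\frac12\operatorname{Re}\zeta^3$.

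(c) Suppose that $\operatorname{Re}\zeta_N=\theta>0$ and $|\arg\zeta_N|\ge\pi/6+\delta$ for some $\delta>0$. If $\lambda\to\lambda_\infty\in[0,\infty]$, then $L^{-1}\ln|\widehat Z(\zeta_N)|\to1-\lambda_\infty$.

**Proposition 2 (level fluctuations).** Fix $\theta>0$. The following hold for large $N$ and every bounded measurable $f$ supported in $[-L,L]$.

(a) $\langle\xi(|f|)\rangle\le2\mu(|f|)$. Moreover, $\big\langle\sum_{|y_j|>L}(1+y_j^2)e^{\theta b_cy_j}\big\rangle\to0$.

(b) $\langle|\xi(f)-\mu(f)|^2\rangle\le L^C\big[\mu(|f|^2)+\beta^{-1}\sup_{[2,3]}|f|^2\big]$.

(c) On $[\sqrt L,L]$, the total variation distance between $\xi$ and the Poisson process of intensity $\mu$ tends to zero.

(d) Let $J\subset[4,L]$ be a unit interval, and let $M_N\le\infty$ satisfy $\mathbb P(Z(\theta)\le M_N)\to1$. The expected number of $j$ with $y_j\in J$ and $Z(\theta)-e^{\theta b_cy_j}\le M_N$ is at least $\mu(J)/4$.

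Part (b) requires no smoothness of $f$, which is what gives access to arbitrarily long times.

The Airy asymptotics [15] give $\varrho_{\rm Ai}(y)\sim\frac2\pi\sqrt y\,e^{-\frac43y^{3/2}}$ as $y\to+\infty$, and $\varrho_{\rm Ai}(y)\le C(1+|y|)^{1/2}$ everywhere. Note that $\frac43Y^{3/2}=L$ and $b_cY=\frac32L$. For $\theta\ge0$, a unit interval $J$ at $u^2Y$ therefore satisfies
$$
\int_Je^{\theta b_cy}\mu(y)\,dy=e^{L[F_\theta(u)+o(1)]},\qquad F_\theta(u)=1-u^3+\tfrac32\theta u^2 .\tag{2}
$$
Longer subintervals of $[0,L]$ are governed by the maximum of $F_\theta$ over the corresponding range of $u$, and $[-L,0]$ contributes at most $e^{L+o(L)}$. These estimates are locally uniform in $\theta$.

Also $\mu([Y-1,Y])\to\infty$ and $\mu([Y+1,L])\to0$. Proposition 2(a,c) then gives
$$
\mathbb P\big(|\max_jy_j-Y|\le1\big)\to1.\tag{3}
$$

## III. Partition function at complex temperature

Define
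$$
\varphi(\theta)=\max_{0\le u\le1}F_\theta(u)=\begin{cases}1+\theta^3/2,&\theta\le1,\\3\theta/2,&\theta\ge1,\end{cases}
$$
$$
\varphi_2(\theta)=\tfrac12\varphi(2\theta)=\begin{cases}\frac12+2\theta^3,&\theta\le\frac12,\\3\theta/2,&\theta\ge\frac12.\end{cases}
$$

**Theorem 1.** Fix $\theta>0$ and let $t=t_N$ be any deterministic sequence of times. If $\theta<1$, assume that $|\tau|$ stays bounded away from $\theta/\sqrt3$. Then $L^{-1}\ln|Z(\zeta)|-\Psi\to0$ in probability, where
$$
\boxed{\Psi=\begin{cases}\max\big\{1+\tfrac12\operatorname{Re}\zeta^3,\ \ 1-\lambda,\ \ \varphi_2(\theta)\big\},&\theta<1,\\[2pt]3\theta/2,&\theta\ge1.\end{cases}}\tag{4}
$$

Table I lists the four phases. The saddle, fluctuation and frozen phases have analogues in the REM [4,5]. The Airy phase does not, since a Gaussian DOS has no poles.

**Table I.** Phases at complex temperature, with $|Z|=N^{\gamma\Psi+o(1)}$.

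| Phase | $\Psi$ | Dominant contribution |
|---|---|---|
| Saddle | $1+\frac12\operatorname{Re}\zeta^3$ | saddle point at $y\approx\zeta^2Y$ |
| Airy | $1-\lambda$ | pole of the DOS at $y\approx a_1e^{\pm i\pi/3}$ |
| Fluctuation | $\frac12+2\theta^3$ | counting noise at $y\approx4\theta^2Y$ |
| Frozen | $\frac32\theta$ | lowest levels, $y\approx Y$ |

*Proof.* Let
$$
Z_0=\sum_{-L\le y_j\le Y+1}e^{b_c\zeta y_j},\qquad M=\int_{-L}^{Y+1}e^{b_c\zeta y}\mu(y)\,dy .
$$
By Eq. (3) and Proposition 2(a), $|Z-Z_0|\le1$ with probability tending to one. Proposition 2(b) and Eq. (2) give
$$
\langle|Z_0-M|^2\rangle\le e^{2L\varphi_2(\theta)+o(L)},\tag{5}
$$
uniformly in $\tau$ and locally uniformly in $\theta$.

We next show that, for every small $\delta>0$,
$$
\mathbb P\big(|Z|\le e^{L(\varphi_2-\delta)}\big)\to0.\tag{6}
$$
By Proposition 2(b), the levels in $[-L,\sqrt L]$ contribute a deterministic number plus an error with second moment at most $e^{L+o(L)}$. This error is negligible because $\varphi_2>1/2$. By Proposition 2(c), the remaining levels may be replaced by a Poisson process.

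Take a unit interval $J$ at $u^2Y$, with $u$ slightly smaller than $\min(2\theta,1)$. By Eq. (2), the Poisson sum over $J$ has variance at least $e^{L(2\varphi_2-\delta)}$. Its real part or its imaginary part carries at least half of the variance. Relative to the standard deviation of that part, each summand is at most $\sqrt2\,e^{\theta b_c}\mu(J)^{-1/2}$, which tends to zero because $u<1$.

All higher cumulants of the standardized part thus vanish in the limit, so it is asymptotically Gaussian. Its probability of lying in an interval of length $4e^{L(\varphi_2-\delta)}$ tends to zero, uniformly in the position of the interval. The Poisson points outside $J$ are independent of it, and Eq. (6) follows.

If $|M|\ge e^{L(\varphi_2+\delta)}$, Eq. (5) gives $Z/M\to1$ in probability. Otherwise Eqs. (5) and (6) place $|Z|$ between $e^{L(\varphi_2-\delta)}$ and $2e^{L(\varphi_2+\delta)}$ with probability tending to one. Hence
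$$
L^{-1}\ln|Z|-\max\{L^{-1}\ln|M|,\ \varphi_2\}\to0\quad\text{in probability}.\tag{7}
$$

For $\theta\ge1$ we have $|M|\le e^{L\varphi+o(L)}$ and $\varphi=\varphi_2$, which proves the claim.

For $\theta<1$, the function $F_\theta$ decreases on $[1,\infty)$, and $F_\theta(1)=\frac12F_{2\theta}(1)\le\varphi_2$. We may therefore replace $M$ by $\widehat Z$ in Eq. (7). After passing to a subsequence, Proposition 1(b) or 1(c) applies.

In the first case $\operatorname{Re}\zeta^3>0$, so the first entry of Eq. (4) exceeds the second. In the second case $\operatorname{Re}\zeta^3=\theta(\theta^2-3\tau^2)\le-\tau^2/C$, while $\lambda=o(|\tau|)$ and $|\tau|\ge\theta/\sqrt3$. The second entry then exceeds the first. Both cases give Eq. (4). ∎

## IV. Freezing transition

### A. Entropy and heat capacity

The entropy is $\mathcal S=(1-\theta\partial_\theta)\ln Z$, and the heat capacity is $\mathcal C=\theta^2\partial_\theta^2\ln Z$.

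**Theorem 2.** For fixed $\theta>0$, $L^{-1}\ln Z(\theta)\to\varphi(\theta)$ in probability, whereas $L^{-1}\ln\langle Z(\theta)\rangle\to1+\theta^3/2$. For $\theta<1$,
$$
\frac{\mathcal S}{\gamma\ln N}\to1-\Big(\frac{T_c}T\Big)^3,\qquad\frac{\mathcal C}{\gamma\ln N}\to3\Big(\frac{T_c}T\Big)^3\tag{8}
$$
in probability. For $\theta>1$, both $\mathcal S$ and $\mathcal C$ are bounded in probability.

Thus the quenched and annealed free energies separate exactly at $T_c$.

*Proof.* The first limit is Theorem 1 at $t=0$. The annealed limit follows from Eq. (2), using Proposition 2(a) for the upper bound and Proposition 2(d) with $M_N=\infty$ for the lower bound.

Let $\theta<1$, so that $\varphi(\theta)>\varphi_2(\theta)$. On a small closed disc about $\theta$, the minimum of $1+\frac12\operatorname{Re}\zeta^3$ exceeds the maximum of $\varphi_2(\operatorname{Re}\zeta)$. The mean value inequality for $|Z_0-M|^2$ turns Eq. (5) into a bound on the supremum over a smaller disc. The bounds on $Z-Z_0$ and $M-\widehat Z$ are also uniform there.

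By Proposition 1(b), $Z/\widehat Z\to1$ uniformly on the smaller disc, in probability. With probability tending to one, $L^{-1}\ln|Z|$ is therefore harmonic there and uniformly close to $1+\frac12\operatorname{Re}\zeta^3$. Its derivatives converge as well, which gives Eq. (8).

Let $\theta>1$ and put $v_j=b_c(y_j-Y)$. In this variable, the density of $\mu$ converges pointwise to $e^{-v}/\pi$. It is at most $C(1+|v|)e^{-v}$ for $|y|\le L$. For $y\ge0$ this follows from the convexity bound $\frac43y^{3/2}\ge L+v$, and for $y<0$ from $e^{-v}\ge e^{3L/2}$.

Proposition 2(a,c) now has two consequences. On every half-line $[-v_0,\infty)$, the points $v_j$ converge in total variation to the Poisson process of intensity $e^{-v}/\pi$. In addition,
$$
\lim_{v_0\to\infty}\limsup_{N\to\infty}\Big\langle\sum_{v_j<-v_0}(1+v_j^2)e^{\theta v_j}\Big\rangle=0.\tag{9}
$$
Hence $\sum_j(1+v_j^2)e^{\theta v_j}$ and $1/\sum_je^{\theta v_j}$ are bounded in probability. The Gibbs weights are proportional to $e^{\theta v_j}$, so the same holds for $\mathcal S$ and $\mathcal C$. ∎

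The Poisson limit also shows that the lowest gap of the rescaled spectrum, divided by $T_c$, converges to a unit exponential variable. Identifying the freezing scale with this gap, as in Ref. [3], therefore gives Eq. (1) too. The power $1/3$ of the logarithm matches the scale of ground-state fluctuations predicted in Ref. [10].

### B. Fisher zeros

Let $\nu_N=L^{-1}\sum_{Z(\zeta)=0}\delta_\zeta$, with zeros counted by multiplicity. Convergence below is in probability, against continuous functions of compact support in $\{\theta>0\}$.

**Theorem 3.** (a) The measure $\nu_N$ converges to a measure carried by the following curves.

| Curves | Location | Density per unit length |
|---|---|---|
| Two segments | $\tau=\pm\theta/\sqrt3$, $\ 0<\theta<\frac23$ | $\frac3{4\pi}\lvert\zeta\rvert^2$ |
| Two half-lines | $\theta=\frac23$, $\ \lvert\tau\rvert>\frac2{3\sqrt3}$ | $\frac3{4\pi}$ |
| Two arcs | $\tau^2=\frac{(1-\theta)^2(2+\theta)}{3\theta}$, $\ \frac23<\theta<1$ | $\frac3{4\pi}\lvert1-\zeta^2\rvert$ |

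(b) Let $\tau_N\to\infty$ with $\kappa b_c\tau_N/L\to\lambda_\infty\in[0,\infty]$. The translate of $\nu_N$ by $-i\tau_N$ converges to
$$
\frac1{2\pi}\,\partial_\theta^2\max\{1-\lambda_\infty,\varphi_2(\theta)\}\;d\theta\,d\tau,
$$
where the derivative is distributional. For $\lambda_\infty\ge1/2$, this is the area density $6\theta/\pi$ on $0<\theta<1/2$.

The arcs meet the real axis at $T_c$, at an angle of $45^\circ$. In the REM, curves of zeros and a region filled with zeros appear on the same scale. Here a positive area density requires $\lambda_\infty>1/4$, that is, times longer by a factor of order $L^{2/3}$.

*Proof.* As in Ref. [5], we recover the zeros from the subharmonic function $U_N=L^{-1}\ln|Z|$, using $\nu_N=\nabla^2U_N/2\pi$.

By Theorem 1, $U_N(\zeta)\to U(\zeta)$ in probability for almost every $\zeta$, where $U$ is Eq. (4) with $\lambda=0$. By Fubini's theorem, any subsequence has a further subsequence along which, almost surely, convergence holds almost everywhere and at all positive rationals. Since $U_N(\zeta)\le U_N(\operatorname{Re}\zeta)$ and the latter is convex, this subsequence is locally bounded above.

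A sequence of subharmonic functions on a domain that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [16, Theorem 4.1.9]. It follows that $U_N\to U$ in $L^1_{\rm loc}$ in probability, and so $\nu_N\to\nabla^2U/2\pi$.

The function $U$ is continuous and is piecewise the real part of $1+\zeta^3/2$, $1$ or $3\zeta/2$. Equating these real parts gives the listed curves. The density on each curve is $1/2\pi$ times the modulus of the difference of the two complex derivatives. This proves (a).

For (b), apply the same argument to $U_N(\zeta+i\tau_N)$, whose limit is $\max\{1-\lambda_\infty,\varphi_2(\theta)\}$. ∎

## V. Finite temperature spectral form factor

### A. Saturation value and ground-state weight

Let $p_1\ge p_2\ge\cdots$ be the Gibbs weights. The saturation value of the averaged SFF is $\overline{\mathcal K}=\langle\sum_jp_j^2\rangle$.

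**Theorem 4.** For fixed $0<\theta<1$, we have $\langle p_1\rangle=N^{-D_{p_1}+o(1)}$ and $\overline{\mathcal K}=N^{-D_{\overline{\mathcal K}}+o(1)}$, where
$$
\frac{D_{p_1}}\gamma=\frac{(1-\theta)^2(2+\theta)}2,\qquad
\frac{D_{\overline{\mathcal K}}}\gamma=\begin{cases}1-3\theta^3,&\theta^3\le\frac2{11},\\[2pt]\left(\frac{2+\theta^3}{3\theta}\right)^{3/2}-1,&\theta^3\ge\frac2{11}.\end{cases}
$$
In particular, $D_{\overline{\mathcal K}}>D_{p_1}$ throughout this range.

Both exponents run from $\gamma$ to $0$. The jump in Ref. [3] thus resolves into two different continuous curves.

*Proof.* Put
$$
u_0=\sqrt{2\varphi(\theta)/(3\theta)}>1,\qquad G(u)=1-u^3+\min\{0,\,3\theta u^2-2\varphi(\theta)\}.
$$
The maximum of $G$ on $[0,\infty)$ is attained at $\min(2\theta,u_0)$. It equals minus the stated value of $D_{\overline{\mathcal K}}/\gamma$. The stated values satisfy
$$
D_{p_1}/\gamma=\tfrac32\theta(u_0^2-1)<u_0^3-1 .
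$$
For $\theta^3\le2/11$ they also satisfy $(D_{\overline{\mathcal K}}-D_{p_1})/\gamma=\theta(3-7\theta^2)/2>0$. This gives the strict inequality in both ranges.

Let $\mathcal B$ be the event that a unit interval $J$ at $\theta^2Y$ contains fewer than $\mu(J)/2$ levels. By Proposition 2(b),
$$
\mathbb P(\mathcal B)\le L^C/\mu(J)=e^{LG(\theta)+o(L)}.
$$
Outside $\mathcal B$ we have $Z\ge Z_-$, for a deterministic $Z_-=e^{L\varphi+o(L)}$. Proposition 2(a) and Eq. (2) give
$$
\overline{\mathcal K}\le\mathbb P(\mathcal B)+\Big\langle\sum_j\min\{1,e^{2\theta b_cy_j}/Z_-^2\}\Big\rangle\le e^{L\max G+o(L)}.
$$
For the reverse bound, apply Proposition 2(d) with $M_N=e^{L(\varphi+\delta)}$ and a unit interval at $u^2Y$. Each level counted there has weight at least $e^{\theta b_cy_j}/(M_N+e^{\theta b_cy_j})$. Thus $\overline{\mathcal K}\ge e^{L[G(u)-2\delta]-o(L)}$ for all $u,\delta>0$.

Similarly,
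$$
\langle p_1\rangle\le\mathbb P(\mathcal B)+\frac1{Z_-}\Big(e^{\theta b_cY}+\Big\langle\sum_{y_j>Y}e^{\theta b_cy_j}\Big\rangle\Big)\le e^{L(3\theta/2-\varphi)+o(L)}.
$$
Here $\mathbb P(\mathcal B)$ is negligible because $G(\theta)\le\max G<3\theta/2-\varphi$. Equation (3) and Theorem 2 give the matching lower bound. ∎

### B. Timescales of the typical SFF

Under the assumptions of Theorem 1,
$$
\mathcal K(t;T)=N^{2\gamma[\Psi-\varphi(\theta)]+o(1)},
$$
where the error tends to zero in probability. This exponent is nonincreasing in $|t|$. By Eq. (4), it reaches its final value at
$$
t_*=\begin{cases}\dfrac{1-\varphi_2(\theta)}{\kappa}\;t_0L,&T>\frac32T_c,\\[8pt](1-\theta)\sqrt{\dfrac{2+\theta}{3\theta}}\;t_0(6L)^{1/3},&T_c<T<\frac32T_c.\end{cases}
$$
The decay time therefore drops by a factor of order $(\ln N)^{2/3}$ at $3T_c/2$, although the limiting free energy is analytic there.

Above $3T_c/2$ the decay has two stages. Between them, for $\theta/\sqrt3<\tau\ll L^{2/3}$, the SFF stays at $N^{-\gamma\theta^3+o(1)}$. This intermediate plateau is the Airy phase.

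### C. Frozen phase

**Theorem 5.** Fix $m=T/T_c\in(0,1)$. Uniformly in $t\in\mathbb R$,
$$
\boxed{\langle\mathcal K(t;T)\rangle=1-m+m\left|\frac{\Gamma(1-m+iTt)}{\Gamma(1-m)}\right|^2+o(1).}\tag{10}
$$

The limit decreases from $1$ to $1-T/T_c$ as $|t|$ grows. It becomes the constant SFF of Ref. [3] as $m\to0$.

*Proof.* Put $w_j=e^{\theta v_j}$ and $s=Tt$, so that $\mathcal K=|\sum_jw_j^{1+is}|^2/(\sum_jw_j)^2$. Removing levels of total Gibbs weight $\delta$ changes this by at most $4\delta$, for every $s$. Equation (9) and the total variation convergence preceding it therefore allow us to pass to the Poisson limit uniformly in $s$.

After a rescaling that leaves $\mathcal K$ unchanged, the limiting $w_j$ have intensity $mw^{-m-1}dw$. The rest is the usual REM computation. The sum $W=\sum_jw_j$ satisfies $\langle e^{-rW}\rangle=e^{-\Gamma(1-m)r^m}$. Write $W^{-2}=\int_0^\infty re^{-rW}dr$, and apply the Mecke formula [17] to the diagonal and off-diagonal terms. The limit of $\langle\mathcal K\rangle$ is
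$$
\int_0^\infty re^{-\Gamma(1-m)r^m}\Big[m\Gamma(2-m)r^{m-2}+m^2|\Gamma(1-m+is)|^2r^{2m-2}\Big]dr .
$$
Substituting $x=r^m$ gives Eq. (10). ∎

## VI. Conclusion

For $0<\gamma<1$, the $\beta$ ensemble has a sharp freezing transition at the temperature in Eq. (1). On the real axis it behaves like a REM with $N^\gamma$ levels and a tail exponent of $3/2$. In the complex plane, the shape that level repulsion gives to the spectral edge produces the Airy phase. This phase moves the Fisher zeros and creates a second characteristic temperature, $3T_c/2$.

These are leading-order results on the scale $\ln N$. They do not exclude $o(\ln N)$ further zeros in a compact set away from the limiting curves. The regimes $\gamma\le0$ and $\gamma\ge1$ are not treated.

## Appendix A: Reference density of states

We prove Proposition 1. We use the known fact [13,14] that $G_c(x)=c\int\rho_c(x')(x-x')^{-1}dx'$ satisfies $G_c^2-G_c'-xG_c+c=0$ in the upper half-plane. Write $z=y+i\eta$, and set
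$$
V(z)=\tfrac12(x_0+\ell z)^2,\qquad h_0(z)=\frac\beta2\int\frac{\mu(x)\,dx}{z-x}-\frac{V'(z)}2 .
$$
Then
$$
h_0^2-h_0'=Q(z):=z(1+\varepsilon z),\qquad\varepsilon=\ell^4/4 .\tag{A1}
$$
The parameter $\varepsilon$ decays as a power of $N$. For $\eta>0$, the definition gives $\operatorname{Im}h_0<0$ and $|h_0'|\le|\operatorname{Im}h_0|/\eta$. In particular, $|h_0(y+i)|\le C(1+|y|)$.

**Stability of the Riccati equation.** Let $k$ be analytic in the upper half-plane, with $\operatorname{Im}k\le0$ and at most polynomial growth as $\eta\to\infty$. Put $r=k^2-k'-Q$. We claim that, for an absolute constant $C_0$,
$$
|k(z)-h_0(z)|\le\int_0^\infty|r(z+is)|\,e^{-(s-|y|-C_0)_+}\,ds.\tag{A2}
$$

First, $\operatorname{Im}h_0\le-1$ when $\eta\ge\max(|y|,C_0)$. Otherwise $|h_0^2-Q|\le1$, and $Q$ lies within $2\sqrt{|Q|+1}+2$ of $(\operatorname{Re}h_0)^2\in[0,\infty)$. In this region, however, $\arg Q\in[\pi/4,3\pi/2]$ and $|Q|\ge C_0/\sqrt2$. The distance from $Q$ to $[0,\infty)$ is then at least $|Q|/\sqrt2$, a contradiction for large $C_0$.

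The difference $\Delta=k-h_0$ satisfies $\Delta'=(k+h_0)\Delta-r$. With $I(s)=\exp[-i\int_0^s(k+h_0)(z+is')\,ds']$, this becomes
$$
\frac d{ds}\big[I(s)\Delta(z+is)\big]=-iI(s)\,r(z+is).
$$
Since $|I(s)|\le e^{-(s-|y|-C_0)_+}$, integration proves Eq. (A2).

**Comparison with Airy functions.** Let $\psi_{\rm Ai}=\mathrm{Ai}+i\,\mathrm{Bi}$, a multiple of $\mathrm{Ai}(e^{-2\pi i/3}z)$. Its zeros are simple and lie at $a_ne^{-i\pi/3}$. The function $h_{\rm Ai}=-\psi_{\rm Ai}'/\psi_{\rm Ai}$ solves $h_{\rm Ai}^2-h_{\rm Ai}'=z$. It equals $-\sqrt z+O(1/|z|)$ at infinity in the closed upper half-plane [15].

On the real axis, the Wronskian gives $\operatorname{Im}h_{\rm Ai}=-\frac\pi2\varrho_{\rm Ai}$. By the maximum principle, $\operatorname{Im}h_{\rm Ai}\le0$ in the upper half-plane. Equation (A2) yields
$$
|h_0(z)-h_{\rm Ai}(z)|\le C\varepsilon(1+|z|)^3,\qquad\eta\ge0.\tag{A3}
$$
The bound extends to $\eta=0$ because $h_0$ is meromorphic in the plane. Indeed, $h_0=-\psi'/\psi$ for an entire solution of $\psi''=Q\psi$. By Eq. (A3), $\psi$ has no real zeros, and we normalize $\psi(0)=1$.

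On the real axis, $\varrho:=\beta\mu=-\frac2\pi\operatorname{Im}h_0$. The imaginary part of Eq. (A1) gives $(\ln\varrho)'=2\operatorname{Re}h_0$, and likewise for $\varrho_{\rm Ai}$. Integrating Eq. (A3) from $0$ shows that $\ln(\varrho/\varrho_{\rm Ai})=O(\varepsilon L^4)$ on $[-L,L]$. This proves (a).

**Analytic continuation.** With $k^*(z)=\overline{k(\bar z)}$, the density continues as
$$
\varrho=\frac{\varrho(0)}{\psi\psi^*}=\frac i\pi(h_0-h_0^*),\qquad(\ln\varrho)'=h_0+h_0^* .
$$
By Eq. (A3) and continuous dependence for linear differential equations, $\psi\to\psi_{\rm Ai}/\psi_{\rm Ai}(0)$ locally uniformly. In a bounded part of the upper half-plane, the poles $z_n$ of $\varrho$ are therefore simple and converge to $a_ne^{i\pi/3}$. Their residues have nonzero limits.

To go further out, put $d=h_0+\sqrt Q$, so that
$$
d'=(d-2\sqrt Q)\,d+(\sqrt Q)'.
$$
Consider a segment of direction $e^{i\alpha}$ on which $\operatorname{Re}(e^{i\alpha}\sqrt Q)\ge2$ and $|(\sqrt Q)'|\le1$. Along it, $|d|$ is strictly decreasing whenever $|d|=1$. Hence the bound $|d|\le1$ propagates along the segment.

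Fix $\vartheta\in(0,\pi/3)$ and a sufficiently large $r_0=r_0(\vartheta)$. Equation (A3) gives $|d|\le1$ for $\eta\ge0$ and $r_0\le|z|\le3L$. We propagate this bound in three ways.

1. Starting from $[r_0,L]$ in the direction $e^{-i\vartheta}$, which is allowed because $3\vartheta/2<\pi/2$. It follows that $\varrho$ has no zeros or poles in $\Sigma=\{|\arg(z-r_0)|\le\vartheta,\ \operatorname{Re}z\le L\}$, and that
$$
\ln\varrho(z)=-\tfrac43z^{3/2}+O(|z|),\qquad z\in\Sigma.\tag{A4}
$$
2. Starting from $[-L,-r_0]$ in the direction $-i$. For each fixed $\eta_0$, this gives $|\varrho|\le C\sqrt L$ on $\{-L\le y\le-r_0,\ 0\le\eta\le\eta_0\}$.
3. Along the whole half-line $[r_0,\infty)$. This gives
$$
\varrho(y)\le Ce^{-y^{3/2}},\qquad y\ge0.\tag{A5}
$$

**Saddle contribution.** For (b), choose $\vartheta>2|\arg\zeta|$. The interval $[-L,r_0]$ contributes at most $e^{o(L)}$ to $\beta\widehat Z$. In $\Sigma$, put $z=Yw$ and write the integrand as $e^{LA_N(w)}$. By Eq. (A4), $A_N$ is analytic and
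$$
A_N(w)=\tfrac32\zeta w-w^{3/2}+o(|w|).
$$
By Hurwitz's theorem, it has a critical point $w_N\to\zeta^2$.

Deform $[r_0,L]$ into the line $z=r_0+s(Yw_N-r_0)$, $s\ge0$, followed by a vertical segment at $\operatorname{Re}z=L$. The vertical segment contributes at most $e^{-L^{3/2}/C}$. On the line,
$$
A_N=\zeta^3\big(\tfrac32s-s^{3/2}\big)+o(1+s^{3/2}).
$$
Since $\operatorname{Re}\zeta^3>0$, the real part of the limit has its unique maximum at $s=1$, with value $\frac12\operatorname{Re}\zeta^3>0$. At $s=1$ the first derivative of $A_N$ vanishes exactly, and the second tends to $-\frac34\zeta^3$. The third derivative is bounded nearby by Cauchy's estimate.

Laplace's method gives $\beta\widehat Z\sim C_\zeta YL^{-1/2}e^{LA_N(w_N)}$ with $C_\zeta\neq0$. This proves (b).

**Pole contribution.** For (c), assume by conjugation that $\tau>0$. Put $b=b_c\zeta_N$ and $\vartheta=\pi/3-\delta/2$. Then
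$$
\operatorname{Re}\big[b(r_0+se^{i\vartheta})\big]\le|b|\,[r_0-s\sin(\delta/2)].
$$
Fix $s_0$ so that the right side is at most $-3|b|$ for $s\ge s_0$. Choose it also so that $\eta_0=s_0\sin\vartheta$ exceeds $\kappa$ and differs from every $\frac{\sqrt3}2a_n$.

Deform $[-L,L]$ into the following path. It rises from $-L$ to $-L+i\eta_0$ and runs horizontally to $r_0+s_0e^{i\vartheta}$. It then follows the upper side of $\Sigma$ and descends vertically to $L$.

On the two middle pieces, $|e^{bz}|\le e^{-3|b|}$ and $|\varrho|\le C\sqrt L$. On the vertical pieces, $|e^{bz}|\le e^{\theta b_c\operatorname{Re}z}$, so together they contribute at most $e^{-L^{4/3}/C}$.

Finitely many poles are crossed. Since $\cos(\arg b+\pi/3)\le-\sin\delta$, the pole $z_1$ dominates the others by a factor $e^{|b|/C}$. It also dominates the middle pieces, because $a_1<3$. Therefore
$$
\beta\widehat Z=[2\pi i+o(1)]\operatorname{Res}_{z_1}(\varrho)\,e^{bz_1}+O\big(e^{-L^{4/3}/C}\big).
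$$
Finally, $\operatorname{Re}(bz_1)=-[1+o(1)]\lambda L+o(L)$, which proves (c). ∎

## Appendix B: Level fluctuations

We prove Proposition 2. Here $\|\cdot\|_q$ is the $L^q$ norm over the disorder.

**Local law.** We use moments of the loop equation, following Bourgade, Mody and Pain [18]. Reference [12] combines this method with differential inequalities in the bulk. Put
$$
g(z)=\frac\beta2\sum_j\frac1{z-y_j},\qquad h=g-\frac{V'}2,\qquad R=g^2-V'g+c\ell^2-\Big(1-\frac\beta2\Big)g'.
$$
Then $r:=h^2-h'-Q=R-\frac\beta2g'$. Each of $|g'|$, $|h'|$ and $\frac\beta2\sum_j|z-y_j|^{-2}$ is at most $|h|/\eta$.

For smooth $F$ that is bounded together with its gradient, integration by parts in the joint density gives
$$
\langle RF\rangle=-\frac\beta2\Big\langle\sum_j\frac{\partial_jF}{z-y_j}\Big\rangle .
$$
This is valid for every $\beta>0$, since $|y_i-y_j|^{\beta-1}$ is locally integrable. We also have
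$$
\partial_jR=\frac{\beta h}{(z-y_j)^2}+\frac{\beta(1-\beta/2)}{(z-y_j)^3}.
$$
For even $q$, the choice $F=R^{q/2-1}\bar R^{q/2}$ gives
$$
\langle|R|^q\rangle\le q\beta\,\big\langle|R|^{q-2}\big(|h|^2\eta^{-2}+|h|\eta^{-3}\big)\big\rangle .
$$
With $B=\|h(z)\|_q$, Hölder's inequality implies
$$
\|r\|_q\le2\sqrt{q\beta}\,\big(B/\eta+\sqrt B\,\eta^{-3/2}\big).
$$
Inserting this in $|h|^2\le|Q|+|h|/\eta+|r|$ yields
$$
B\le C\Big(1+|z|+\frac{1+\sqrt{q\beta}}\eta\Big),\qquad\|r\|_q\le Cq\sqrt\beta\,(1+|y|)(1+\eta^{-2}).\tag{B1}
$$
Now apply Eq. (A2) with $k=h$. For $\Delta=h-h_0$ and all $q\ge1$,
$$
\|\Delta(y+i\eta)\|_q\le CqL^2\sqrt\beta/\eta,\qquad|y|\le L,\quad0<\eta\le1.\tag{B2}
$$

Fix a smooth nonzero $\chi\ge0$ supported in $[2,3]$. It has a compactly supported extension $\tilde\chi$ with $|\bar\partial\tilde\chi(z)|\le C|\eta|$. The Cauchy–Pompeiu formula gives
$$
\xi(\chi)-\mu(\chi)=-\frac2{\pi\beta}\int\bar\partial\tilde\chi(z)\,\Delta(z)\,d^2z,
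$$
where $\Delta$ is extended to the lower half-plane by conjugation. Since $\mu(\chi)\ge1/(C\beta)$, the ratio $S=\xi(\chi)/\mu(\chi)$ satisfies $\|S-1\|_q\le CqL^2\sqrt\beta$.

**Moving one level.** Given the other levels, $y_i$ has density proportional to $\omega_i(y)=e^{-V(y)}\prod_{j\ne i}|y-y_j|^\beta$. Define
$$
\Lambda_i(y)=\frac{\chi(y_i)\,\omega_i(y)}{\int\chi\,\omega_i},\qquad\Lambda=\sum_i\Lambda_i .
$$
The conditional mean of $\chi(y_i)$ is $\int\chi\omega_i/\int\omega_i$. Hence, for bounded measurable $F$,
$$
\Big\langle\sum_iF(y_i,\xi-\delta_{y_i})\Big\rangle=\Big\langle\sum_i\int F(y,\xi-\delta_{y_i})\Lambda_i(y)\,dy\Big\rangle .\tag{B3}
$$
We claim that
$$
\langle\Lambda(y)\rangle\le2\mu(y)\quad(|y|\le L),\qquad\Big\langle\int_{-L}^L\Big(\frac\Lambda\mu-1\Big)^2dy\Big\rangle\le L^C\beta .\tag{B4}
$$

To prove this, define
$$
\Phi(y)=2\operatorname{Re}\int_i^{y+i\beta}\Delta(z)\,dz+2\int_0^\beta|\operatorname{Im}h_0(y+is)|\,ds,
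$$
$$
D(y)=2\int_0^\beta|\operatorname{Im}h(y+is)|\,ds .
$$
Integrate first horizontally and then vertically. Equations (B2) and (A3) give $\|\Phi(y)\|_q\le CqL^3\sqrt\beta$.

For $0<s\le1$ we have
$$
\int_{-L}^L\frac{s\,dy}{(y-x)^2+s^2}\le\frac{CL^2}{1+x^2}.
$$
Thus $\int_{-L}^LD\le C\beta L^2|h(i)|$, and this integral has $L^q$ norm at most $CqL^2\beta$.

The function $\Omega(z)=|e^{-V(z)}|\prod_j|z-y_j|^\beta$ is proportional to $\exp(2\operatorname{Re}\int h)$. Using $(\ln\mu)'=2\operatorname{Re}h_0$, we obtain
$$
\Omega(y+i\beta)=\mathcal A\,\mu(y)e^{\Phi(y)},\qquad\Omega(y)=\Omega(y+i\beta)e^{-D(y)},
$$
where $\mathcal A$ is random but does not depend on $y$. If $y_i\in[2,3]$ and $|y|\le L$, then $|y-y_i|\le e^L$ and $|y+i\beta-y_i|\ge e^{-L}$. Consequently,
$$
e^{-\beta L}\,\Omega(y)\le\omega_i(y)\le e^{\beta L}\,\Omega(y+i\beta).
$$
Let $\sigma=\chi\mu/\mu(\chi)$, a bounded probability density. Apply the last bounds to the numerator and the denominator of $\Lambda_i$, and use Jensen's inequality. This gives $\Xi_-e^{-D}\le\Lambda/\mu\le\Xi_+$, where
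$$
\Xi_-=\frac{S\,e^{\Phi(y)-2\beta L}}{\sigma(e^\Phi)},\qquad\Xi_+=S\,e^{\Phi(y)-\sigma(\Phi-D)+2\beta L}.
$$

If $\|X\|_q\le qa$ for all $q$ and $a\to0$, the exponential series gives $\|e^X-1\|_q=O(a)$ for each fixed $q$. Also $|1/\sigma(e^\Phi)-1|\le|\sigma(e^\Phi)-1|\,e^{-\sigma(\Phi)}$. Hölder's inequality therefore gives $\|\Xi_\pm-1\|_2\le L^C\sqrt\beta$, which proves the first bound in Eq. (B4). The second follows from
$$
|\Lambda/\mu-1|\le|\Xi_+-1|+|\Xi_--1|+(1-e^{-D}),\qquad(1-e^{-D})^2\le D.
$$

**First moments.** The first claim in (a) follows from Eqs. (B3) and (B4). For every real $x$, the bounds on $h(x+i)$ and $h_0(x+i)$ give
$$
\langle\xi([x,x+1])\rangle+\mu([x,x+1])\le C(1+|x|)/\beta .\tag{B5}
$$
This handles the levels below $-L$.

For the levels above $L$, we use the tridiagonal model $H$ [2]. Its diagonal entries are standard Gaussians, and its squared off-diagonal entries are Gamma variables of shapes $(N-1)\beta/2,\dots,\beta/2$, all independent. Its spectral weights at the first site are independent of the levels and have mean $1/N$. Thus $\langle\sum_jE_j^n\rangle=N\langle(H^n)_{11}\rangle$.

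Expand this expression over closed paths. Every term is nonnegative and nondecreasing in the Gamma shapes. Raising all shapes to $c$ and making the matrix semi-infinite gives the Jacobi matrix whose mean spectral measure is $\rho_c$ [14].

Odd moments vanish in both models, so $\langle\xi(e^{by})\rangle\le\mu(e^{by})$ for real $b$. By Eqs. (A5) and (B5), the right side is at most $C\beta^{-1}e^{4(b+1)^3/27}$ for $b\ge1$. Taking $b=\sqrt L$, we find
$$
\Big\langle\sum_{y_j>L}(1+y_j^2)e^{\theta b_cy_j}\Big\rangle\le\mu\big(e^{\sqrt Ly}\big)\sup_{y>L}\,(1+y^2)e^{(\theta b_c-\sqrt L)y}\le e^{-L^{3/2}/2}.
$$
This completes (a).

**Second moments.** Let $X=\xi(f)-\mu(f)$. Apply Eq. (B3) to $F(y,\xi')=f(y)\overline{[\xi'(f)+f(y)-\mu(f)]}$, and subtract $\mu(f)\langle\bar X\rangle$. Using Eq. (B4),
$$
\|X\|_2^2\le\|X\|_2\,\Big\|\int f(\Lambda-\mu)\Big\|_2+2\mu(|f|^2)+2\mu(|f|)\sup_{[2,3]}|f| .
$$
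On $[-L,L]$ we have $\mu\le C\sqrt L/\beta$. The Cauchy–Schwarz inequality and Eq. (B4) then give
$$
\Big\|\int f(\Lambda-\mu)\Big\|_2^2\le L^C\mu(|f|^2),\qquad\mu(|f|)^2\le L^C\beta^{-1}\mu(|f|^2).
$$
Part (b) follows.

**Poisson approximation.** Let $\Pi$ be the Poisson process of intensity $\mu$ on $[\sqrt L,L]$. We use its Poincaré inequality [17],
$$
\operatorname{Var}F(\Pi)\le\mathbb E\int[F(\Pi+\delta_y)-F(\Pi)]^2\mu(y)\,dy .
$$
Applying such an inequality to the square root of a density is a known route to Poisson approximation; see Ref. [19] for integer-valued variables.

The restriction $\xi'$ of $\xi$ to this interval has a density $P$ with respect to the law of $\Pi$. Removing a level in $[2,3]$ does not change $\xi'$. Comparing Eq. (B3) with the Mecke formula therefore gives, almost everywhere,
$$
P(\xi'+\delta_y)\,\mu(y)=P(\xi')\,\langle\Lambda(y)\mid\xi'\rangle .
$$
The function $x\mapsto(\sqrt x-\sqrt\mu)^2$ is convex. Hence
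$$
d_{\rm TV}^2\le1-(\mathbb E\sqrt P)^2=\operatorname{Var}\sqrt P\le\Big\langle\int_{\sqrt L}^L(\sqrt\Lambda-\sqrt\mu)^2\Big\rangle\le L^C\sup_{[\sqrt L,L]}\beta\mu .
$$
The last expression tends to zero by Proposition 1(a), proving (c).

**Insertion of a level.** Removing a level decreases $Z(\theta)$. By Eq. (B3), the expectation in (d) is therefore at least $\langle\mathbf 1\{Z(\theta)\le M_N\}\int_J\Lambda\rangle$. Proposition 1(a) gives $\sup_J\mu\le e^{C\sqrt L}\mu(J)$. Equation (B4) then implies $\int_J\Lambda/\mu(J)\to1$ in probability, which proves (d). ∎
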